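# Connected Subsets Are Nearly Optimal for Dynamic Programming Given a Super-Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

When the skeleton of a Bayesian network must lie in a super-structure of maximal degree $m$, an optimal network can be found by dynamic programming over the connected subsets of that super-structure. The guaranteed gain is small: the base of the exponential drops from $2$ to about $2-2^{-m}/(m+1)$. We ask whether a better recurrence could draw more from the same constraint, and show that it can enlarge this gain by at most a constant factor. For every large $m$, there are super-structures of maximal degree at most $m$ on which any fixed sequence of maximizations and additions that computes the optimal score has at least $(2-C2^{-m}/m)^n$ steps, where $C$ is an absolute constant. No assumption is made about the form of the subproblems. The bound also holds for subtraction-free model averaging and for randomized searches with one-sided error.

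**Keywords:** Bayesian networks, super-structure, connected subset, dynamic programming, tropical circuit, lower bound

## 1. Introduction

A Bayesian network of highest score on $n$ variables can be found by filling a table indexed by the $2^n$ subsets of variables. To reduce this cost, Perrier, Imoto and Miyano (2008) assumed a *super-structure*, an undirected graph $S$ that must contain the skeleton of the network. Their constrained optimal search (COS) fills the table only on $Con(S)$, the family of connected subsets of $S$. If $S$ has maximal degree $m$, then

$$|Con(S)|\le \beta_m^n+n,\qquad \beta_m=(2^{m+1}-1)^{1/(m+1)}\le 2-\frac{2^{-m}}{m+1}$$

(Björklund et al., 2012). The guaranteed benefit of sparseness is thus roughly halved by each additional neighbor.

Is this decay a property of the problem, or a weakness of connected subsets? The second answer is plausible. COS keeps every connected subset, although one topological ordering of each network would suffice. A recurrence could also use states other than initial segments of orderings. Moreover, for a similar recurrence that counts perfect matchings in bipartite graphs, a careful choice of states gives a gain of order $1/m$ (Cygan and Pilipczuk, 2013).

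We prove that, for dynamic programming, the decay is unavoidable. We consider all computations that combine local scores by maxima and sums in a pattern that depends only on $S$. The best base that they can guarantee is

$$2-\Theta\!\left(\frac{2^{-m}}{m}\right).$$

The idea is that some step must remember which nodes lie in the first half of a topological ordering. However, a sparse network usually has many first halves. In a uniformly random ordering, a node has probability at least about $1/(m+1)$ of being nearer the middle than all its neighbors on the same side. Such a node can change sides without altering the network. Since we can only afford to lose $O(n2^{-m}/m)$ bits, we need networks in which almost every node is held on its side, while the sides remain almost uniformly random. We obtain them from geometrically growing zones, each of which holds the next one in place.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 constructs the super-structures and the random networks. Section 5 shows that one step of a computation serves very few of these networks, and derives the main theorems. Section 6 discusses their scope.

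## 2. Related Works

### 2.1 Exact Search

The search over all subsets is due to Ott et al. (2004), Koivisto and Sood (2004), and Silander and Myllymäki (2006), among others. After COS, super-structures were exploited through clustering (Kojima et al., 2010), and through treewidth and related parameters (Ordyniak and Szeider, 2013; Ganian and Korchemna, 2021).

The number of connected subsets at bounded degree was studied further by Kangas et al. (2018), Haslegrave (2021) and Cambie et al. (2023). Graphs with many connected subsets make COS slow, but they do not exclude a different recurrence.

### 2.2 Lower Bounds for Dynamic Programming

Our model is the tropical circuit, the usual formalization of *pure* dynamic programming (Jukna, 2023). Jerrum and Snir (1982) proved tight bounds for several problems on complete graphs, including the traveling salesman problem. We follow their general plan, which is to select a gate in the derivation of each solution and to bound the share of solutions that one gate can receive.

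Our selection rule assigns a "big" side to separations, an idea taken from the tangles of Robertson and Seymour (1991). We also use spectral expanders and the Lovász local lemma.

### 2.3 Recent Progress

For sparse graphs, Korhonen (2021) proved tropical lower bounds for independent sets in terms of treewidth and degree. Kluk and Nederlof (2025) obtained bounds in terms of pathwidth for independent sets, tours and spanning trees. We know of no published result that determines how the best base for structure learning depends on the degree.

Subexponential algorithms have lately been announced for four classical vertex-ordering problems (arXiv:2612.48266). Our bound is unconditional, but it concerns dynamic programming only and does not rule out faster algorithms of other kinds.

## 3. Definitions and Preliminaries

### 3.1 Notation and Circuits

Let $S$ be an undirected graph on a set $\mathbf X$ of $n$ nodes, and let $\mathbf N(v)$ be the neighborhood of $v$. A directed acyclic graph (DAG) on $\mathbf X$ is *allowed* if its skeleton is a subgraph of $S$, and *full* if its skeleton equals $S$.

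The input consists of a real local score $x(v,\mathbf B)$ for each node $v$ and each $\mathbf B\subseteq\mathbf N(v)$. The score of a DAG $G$ is $\sum_v x(v,\mathbf{Pa}_G(v))$, where $\mathbf{Pa}_G(v)$ is the parent set of $v$.

**Definition 1.** *A* circuit *is a sequence of gates, each computing the maximum or the sum of two operands. An operand is a local score, a real constant or an earlier gate. The circuit* solves *$S$ if, for all inputs, its last gate equals the highest score of an allowed DAG.*

A *derivation* is a tree obtained by unfolding the circuit from its last gate, keeping one operand of each maximum and both operands of each sum. It *produces* the multiset of local scores at its leaves. We identify a DAG with the set of its $n$ local scores.

A circuit is *legal* if all its derivations produce allowed DAGs. The *scope* of a vertex of a derivation is then the set of nodes whose local scores lie below it. The following fact is standard.

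**Lemma 1.** *A circuit that solves $S$ is legal and produces every allowed DAG.*

**Proof:** The output is $\max_y(\langle y,x\rangle+c_y)$, where $y$ ranges over the multiplicity vectors produced and the $c_y$ are constants. Scaling $x$ to infinity shows that these vectors have the same convex hull as the incidence vectors of allowed DAGs. Each incidence vector is a vertex of the hull, so it is produced. Conversely, an integer point of the hull is a vertex of the unit cube, so it is one of the incidence vectors. ■

### 3.2 Constrained Optimal Search

COS first computes $F(v,\mathbf A)=\max_{\mathbf B\subseteq\mathbf A}x(v,\mathbf B)$ for $\mathbf A\subseteq\mathbf N(v)$. For $\mathbf A\in Con(S)$, it then evaluates

$$M(\mathbf A)=\max_{v\in\mathbf A}\Big(F(v,\mathbf A\cap\mathbf N(v))+\sum_{\mathbf C}M(\mathbf C)\Big),$$

where $\mathbf C$ ranges over the connected components of $\mathbf A\setminus\{v\}$. The result is the sum of $M$ over the components of $S$. Hence COS is a circuit with $O(nm2^m+n^2|Con(S)|)$ gates.

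### 3.3 What a Gate Remembers

**Definition 2.** *A* trace *$(T,\sigma)$ is a coloring $T:\mathbf X\to\{1,2,3\}$ together with an orientation $\sigma$ of the edges of $S$ whose ends have different colors. A full DAG* agrees *with the trace if it extends $\sigma$.*

**Lemma 2.** *In a legal circuit, consider a sum gate occurring in a derivation of a full DAG. Give colors 1 and 2 to the scopes of its operands and color 3 to the other nodes. Let $\sigma$ be induced by the DAG. The resulting trace depends only on the gate.*

**Proof:** Take occurrences of the gate in derivations of full DAGs $G$ and $G'$, and exchange the subtrees of the first operand. Both results are derivations, so each contains exactly one local score per node. The two scopes are therefore equal.

If $G$ and $G'$ oriented an edge leaving this scope differently, one of the two results would contain that edge in both directions. This contradicts legality. The second operand is treated in the same way. ■

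## 4. A Hard Super-Structure

We fix the following absolute constants, which are not optimized:

$$\rho=10^{-3},\quad \lambda=10^4,\quad K=2\cdot10^5\lambda^2,\quad k=10^{24},$$
$$D=(\lambda+1)k,\quad \delta=9\lambda/k,\quad \eta=\rho^2/\lambda^2.$$

They satisfy $K\le k/6$, $12\delta\le\rho^3$ and $360K\delta\le\rho$.

Throughout, $m$ is sufficiently large. Put $t=\lfloor m/D\rfloor$ and $p=2^{2D+2-m}$. Let $J$ be the largest integer with $\lambda^Jp\le\eta t/4000$. Finally, let $b_0$ be any integer that is sufficiently large in terms of $m$.

### 4.1 Blocks and Zones

For fixed even $k\ge4$ and every large order, there is a simple $k$-regular graph whose nontrivial eigenvalues have absolute value at most $3\sqrt k$ (Friedman, 2008). We call such a graph an expander.

**Method 1 (the super-structure).**

1. Create *zones* $\mathcal Z_0,\dots,\mathcal Z_J$. Zone $j$ consists of $b_j=\lambda^jb_0$ *blocks* of $t$ nodes, so it has $n_j=tb_j$ nodes.
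2. For $j\ge1$, take an auxiliary expander on $\mathcal Z_{j-1}$ and identify $\mathcal Z_j$ with $\mathcal Z_{j-1}\times\{1,\dots,\lambda\}$. Link block $(U,i)$ to the $k$ expander neighbors of $U$. These are its *lower neighbors*.
3. Inside $\mathcal Z_J$, add a $\lambda k$-regular graph of links, never linking two blocks that have a common lower neighbor.
4. Join two nodes in $S$ exactly when their blocks are linked.

Step 3 is possible because each block excludes at most $\lambda k^2$ partners. Dirac's theorem therefore supplies $\lambda k/2$ edge-disjoint Hamiltonian cycles of permitted pairs, one after another.

Each block outside $\mathcal Z_0$ has exactly $D$ neighbors, and each block of $\mathcal Z_0$ has fewer. Thus $S$ has maximal degree $tD\le m$. By the choice of $J$,

$$\frac{n_0}{n}\le\lambda^{-J}<\frac{4000\lambda p}{\eta t}=O\!\left(\frac{2^{-m}}m\right).\tag{1}$$

**Lemma 3.** *Let $j\geq 1$ and $\mathcal X\subseteq\mathcal Z_{j-1}$.*

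*(a) If $|\mathcal X|\ge\rho b_{j-1}$, at most $\delta b_{j-1}/\rho$ blocks of $\mathcal Z_j$ have no neighbor in $\mathcal X$.*

*(b) If $|\mathcal X|\le b_{j-1}/6$, at most $36\delta|\mathcal X|$ blocks of $\mathcal Z_j$ have at least $k/3$ neighbors in $\mathcal X$.*

**Proof:** The matrix of links between the two zones has nontrivial singular values at most $3\sqrt{\lambda k}=k\sqrt\delta$. Hence the number $E$ of links between $\mathcal X$ and any $\mathcal Y\subseteq\mathcal Z_j$ satisfies

$$\big|E-k|\mathcal X||\mathcal Y|/b_{j-1}\big|\le k\sqrt{\delta|\mathcal X||\mathcal Y|}.$$

Use $E=0$ for (a) and $E\ge k|\mathcal Y|/3$ for (b). ■

### 4.2 A Random Network

**Method 2 (the random DAG).**

1. Each node independently draws $-2,-1,+1,+2$ with respective probabilities $\frac13,\frac16,\frac16,\frac13$. Its *sign* is the sign of its draw.
2. A block is *rich* if each sign occurs in it at least $0.4t$ times and each value at least $t/10$ times. Otherwise it is *poor*. The *label* $\ell(v)$ of a node is its draw in a rich block, and its sign $\pm1$ in a poor block.
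3. All blocks of $\mathcal Z_0$ are *active*. For $j=1,\dots,J$, a block of $\mathcal Z_j$ is *starved* if at least $k/2$ of its lower neighbors are both active and poor. Otherwise it is active.
4. A node in an active block of zone $j$ gets position $\operatorname{sign}(v)\,\big(|\ell(v)|+j/(J+1)\big)$. A node in a starved block gets position $3\operatorname{sign}(v)$.
5. Orient every edge of $S$ by increasing position, breaking ties by a fixed ordering.

An *outcome* is a choice of all draws, and it defines a full DAG. If $v$ and $w$ are adjacent nodes in active blocks of zones $j$ and $j-1$ respectively, then

$$v\to w\iff\begin{cases}\ell(v)=-2&\text{when }\ell(w)=-2,\\ \ell(v)\le-1&\text{when }\ell(w)=\pm1,\\ \ell(v)\le+1&\text{when }\ell(w)=+2.\end{cases}\tag{2}$$

Thus lower neighbors with labels $\pm1$ reveal the sign of $v$. A starved block may lack such neighbors. Its nodes are sent to the ends of the ordering, where any neighbor in an active block reveals their signs.

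A block is *solid* if it is active and rich. Its nodes are also called solid.

**Definition 3.** *An outcome is* good *if:*

- *(G1) every block has fewer than $K$ starved neighbors;*
- *(G2) both signs occur among the nodes of the active neighbors of each starved block;*
- *(G3) in every zone $j$, at most $\eta b_j$ blocks are not solid.*

**Proposition 1.** *An outcome is good with probability at least $2^{-n_0}$.*

Appendix A contains the proof. Condition (G2) explains the order of our bound: it costs $O(2^{-m})$ bits per block, and there are $\Theta(n/m)$ blocks.

We will often use two properties of good outcomes. First, every active block outside $\mathcal Z_0$ has at least $k/2-K\ge k/3$ solid lower neighbors. Second, each label is carried by at least $0.09n_j$ solid nodes of zone $j$.

### 4.3 Selecting a Gate

We call $\{-2,-1,+1\}$ and $\{-1,+1,+2\}$ the two *triples* of labels.

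**Definition 4.** *Fix a good outcome. A set $\mathbf A\subseteq\mathbf X$* owns *zone $j$ if, for some triple, fewer than $6\rho n_j$ solid nodes of zone $j$ have a label in that triple and lie outside $\mathbf A$. The set is* big *if it owns some zone $j$ and its complement owns no zone of index greater than $j$.*

**Lemma 4.** *In a legal circuit, every derivation of the DAG of a good outcome contains a sum gate whose trace has no big color class.*

**Proof:** Both triples contain $-1$ and $+1$, and $0.18>12\rho$. So complementary sets cannot own the same zone, and therefore cannot both be big. The set $\mathbf X$ is big, while a set with at most one node is not.

Descend from the root through vertices of big scope as long as possible. The descent ends at a sum gate whose scope is big and whose operands have scopes that are not big. The third color class is the complement of a big set. ■

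## 5. Counting the Networks Served by One Gate

We now fix a trace $(T,\sigma)$. We show that, when no color class is big, agreement with the trace prescribes almost $n$ bits of the outcome. Probabilities refer to the independent draws of Method 2.

### 5.1 Cells and Credits

Reveal the draws of the active blocks zone by zone, starting from $\mathcal Z_0$, and then those of the starved blocks. Whether a block is active is known before its turn. Its draws are independent of everything revealed earlier.

In one case we will need an *advice*, that is, a fixed assignment of intervals of labels to some nodes. An outcome *follows* the advice if each of these nodes that lies in an active block has its label in the assigned interval. Unless stated otherwise, the advice is empty.

Before revealing an active block of zone $j\ge1$, we compute a *cell* for each of its nodes:

1. Start with the interval of labels compatible, through (2), with the edges of $\sigma$ between the node and the active lower neighbors of its block.
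2. Suppose that two nodes $v,v'$ of the block both received $\{-2,-1\}$ in step 1, or both received $\{+1,+2\}$. If $\sigma$ contains $v\to w\to v'$ for some $w$ in zone $j+1$, delete the larger label from the cell of $v$ and the smaller from the cell of $v'$.
3. Intersect the cell with the advice.

If the outcome agrees with the trace and follows the advice, each label lies in its cell.

A node is *loose* if its cell contains a triple, *neutral* if its cell is $\{-2,-1\}$ or $\{+1,+2\}$, and *tight* otherwise. A draw falls in a neutral cell with probability $1/2$, and in a tight cell with probability at most $1/3$.

**Definition 5.** *A block is* lost *in any of the following cases:*

- *it belongs to $\mathcal Z_0$;*
- *it is active and has a loose node;*
- *it is active and poor, and one of its cells is $\{-1,+1\}$;*
- *it is starved, and one of its nodes has no differently colored neighbor in an active block.*

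*A lost block has* credit *$0$. A solid block that is not lost and has $\tau$ tight nodes has credit $t+\tau/2$. Every other block has credit $t$.*

**Lemma 5.** *For every advice and every $y$, the probability that the outcome agrees with the trace, follows the advice and has total credit at least $y$ is at most $2^{-y}$.*

**Proof:** Say that an active block *passes* if its labels lie in their cells. In a starved block that is not lost, $\sigma$ prescribes all signs, and the block passes if it has these signs. Blocks of $\mathcal Z_0$ and lost starved blocks always pass.

We show that, for each block and given the past,

$$\mathbb E\big[2^{\text{credit}}\,\mathbf 1\{\text{the block passes}\}\big]\le1.$$

Multiplying over the blocks and applying Markov's inequality then proves the lemma.

The inequality is immediate for blocks of $\mathcal Z_0$, starved blocks, blocks with a loose node, and blocks whose nodes are all neutral. Consider an active block with no loose node and $\tau\ge1$ tight nodes. Rich draws contribute at most

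$$2^{-(t-\tau)}\,3^{-\tau}\,2^{t+\tau/2}=(2\sqrt2/3)^\tau<0.95.$$

If some cell is $\{-1,+1\}$, poor draws have credit $0$. They contribute at most $\Pr(\text{poor})\le0.05$, since $t$ is large.

Otherwise, at most one pattern of signs can pass. If one sign occurs in this pattern fewer than $0.4t$ times, only poor draws pass, and the total is at most $1$. If not, poor draws contribute at most the probability of being poor given these signs. Each of the four values then has a binomial count with mean at least $0.4t/3>t/10$, so this probability is at most $0.05$ for large $t$. ■

### 5.2 Lost Blocks Are Paid for by Tight Nodes

In this section, fix a good outcome that agrees with the trace, and use the empty advice.

A pair (label, color) is *frequent* in zone $j$ if at least $\rho n_j$ solid nodes of that zone carry it. Every label belongs to a frequent pair. An active block of zone $j\ge1$ is *damaged* if some pair frequent in zone $j-1$ occurs in none of its solid lower neighbors. Let $g_j$ be the number of damaged blocks in zone $j$.

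Given colors $c^-$ and $c^+$, call a node *misplaced* if its color is not the one indexed by its sign. Let $s_j$ be the least possible number of misplaced solid nodes of zone $j$, over all choices of $c^-$ and $c^+$, equal or not.

**Lemma 6.** *For every $j\ge1$, we have $tg_j\le\rho s_{j-1}$.*

**Proof:** Suppose first that $s_{j-1}\ge\rho n_{j-1}$. There are at most 12 frequent pairs in zone $j-1$, each occurring in at least $\rho b_{j-1}$ solid blocks. Lemma 3(a) gives

$$tg_j\le12\delta n_{j-1}/\rho\le\rho^2n_{j-1}\le\rho s_{j-1}.$$

Otherwise, choose colors attaining $s_{j-1}$. No frequent pair is carried by misplaced nodes. Let $\mathcal X$ consist of the solid blocks of zone $j-1$ with at least $t/10$ misplaced nodes. Then $|\mathcal X|\le10s_{j-1}/t\le b_{j-1}/6$.

Every other solid block of that zone contains all frequent pairs. So a damaged block has at least $k/3$ neighbors in $\mathcal X$, and Lemma 3(b) gives $tg_j\le360\delta s_{j-1}\le\rho s_{j-1}$. ■

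Let $z-1$ be the greatest index of a zone owned by a color class, with $z=0$ if there is none. Assume that no color class is big. Then $z\le J$, since a set owning zone $J$ is big.

For $j>z$, we define:

- $f_j$ and $h_j$, the numbers of lost active blocks and lost starved blocks of zone $j$;
- $\tau_j$, the number of tight nodes in its solid undamaged blocks;
- $e_j=\tau_j+tg_j$;
- colors $a_j^-$ and $a_j^+$ such that $(-2,a_j^-)$ and $(+2,a_j^+)$ are frequent in zone $j-1$.

We also put $e_z=n_z$, so that $s_z\le e_z$.

**Lemma 7.** *Let $j>z$. An undamaged active block of zone $j$ has no loose node, and its neutral nodes have color $a_j^-$ or $a_j^+$ according to their sign. Moreover, $s_j\le e_j$ and $tf_j\le2\rho e_{j-1}$.*

**Proof:** Let $v$ lie in such a block. Its color class does not own zone $j-1$. Hence each triple contains a label that forms a frequent pair there with a color other than $T(v)$. This pair occurs in a solid lower neighbor, so by (2) the cell of $v$ does not contain the triple.

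If the cell of $v$ is $\{-2,-1\}$, then (2) shows that $T(v)$ is the only color forming a frequent pair with $-2$ in zone $j-1$. Thus $T(v)=a_j^-$. The positive case is symmetric. Counting the remaining solid nodes gives $s_j\le e_j$.

A lost active block that is undamaged must therefore be poor and have a cell $\{-1,+1\}$. If $s_{j-1}\ge\rho n_{j-1}$, then by (G3) these blocks contain at most $\eta n_j\le\rho s_{j-1}$ nodes.

If $s_{j-1}<\rho n_{j-1}$, the colors $c^-,c^+$ attaining $s_{j-1}$ differ, since otherwise one color class would own zone $j-1$. Both $(-1,c^-)$ and $(+1,c^+)$ are frequent, so every cell in an undamaged block determines a sign. There are then no such lost blocks.

In both cases, Lemma 6 gives $tf_j\le2\rho s_{j-1}\le2\rho e_{j-1}$. ■

Call a zone $j\ge z$ *calm* if $e_j<\rho n_j$. Zone $z$ is not calm. In a calm zone, each label is carried by at least $0.08n_j$ neutral nodes of solid undamaged blocks. Lemma 7 and its proof then give the following facts for a calm zone $j$.

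- (C1) At least $0.08n_j$ solid nodes of each negative label have color $a_j^-$. The same holds for each positive label and $a_j^+$.
- (C2) The only frequent pairs with label $\pm2$ in zone $j-1$ are $(-2,a_j^-)$ and $(+2,a_j^+)$.
- (C3) We have $a_j^-\ne a_j^+$, since otherwise this color class would own zone $j$.

By (C1) and (C2), consecutive calm zones have the same colors $a^-$ and $a^+$.

Lost starved blocks need a further argument. Recoloring a single neighbor can hide all $t$ signs of such a block, so we must find many tight nodes to charge to that neighbor.

**Lemma 8.** *For $j>z$, we have $th_j\le\rho\sum_{i=\max(z,j-2)}^{j}e_i$.*

**Proof:** If some zone $i$ in the sum is not calm, (G3) gives $th_j\le\eta n_j\le\rho^2n_i\le\rho e_i$. We may thus assume that zones $j-2$, $j-1$ and $j$ are calm, with common colors $a^-\ne a^+$.

Take a lost starved block of zone $j$. All nodes in its active neighbors have one color, and both signs occur among them by (G2). An active block containing a sign also contains the label of absolute value 1 with that sign, whether the block is rich or poor. Hence some active neighbor contains a node $w$ that either has label $+1$ and color other than $a^+$, or has label $-1$ and color other than $a^-$.

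Select one such neighbor for each lost starved block. Let $\mathcal Y_i$ be the set of selected blocks in zone $i\in\{j-1,j,j+1\}$, taken to be empty if $i>J$. By (G1), $h_j\le K\sum_i|\mathcal Y_i|$.

Let $W$ be a solid undamaged lower neighbor of a block of $\mathcal Y_i$. By symmetry, assume that the corresponding node $w$ has label $+1$. Suppose that $W$ had neutral nodes $v$ and $v'$ with labels $+1$ and $+2$. Both would have color $a^+\ne T(w)$, and their positions would give $v\to w\to v'$ in $\sigma$. Step 2 in the definition of cells would have made them tight, a contradiction. So all nodes of $W$ with one of these two labels are tight, and there are at least $t/10$ of them.

Consequently, the set $\mathcal X$ of all solid lower neighbors of $\mathcal Y_i$, damaged or not, satisfies

$$|\mathcal X|\le10e_{i-1}/t\le b_{i-1}/6.$$

Each block of $\mathcal Y_i$ has at least $k/3$ neighbors in $\mathcal X$. Lemma 3(b) yields $t|\mathcal Y_i|\le360\delta e_{i-1}$. Summing over $i$ and using $360K\delta\le\rho$ completes the proof. ■

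Lemmas 6 and 7 give $\tau_j\ge e_j-\rho e_{j-1}$. Together with Lemmas 7 and 8, this shows that the total credit of the zones beyond $z$ is at least

$$\begin{aligned}\sum_{j>z}\Big(n_j-tf_j-th_j+\frac{\tau_j}2\Big)&\ge\sum_{j>z}n_j+\frac12\sum_{j>z}e_j-6\rho\sum_{j\ge z}e_j\\&\ge\sum_{j>z}n_j+\frac14\sum_{j>z}e_j-6\rho n_z.\end{aligned}\tag{3}$$

### 5.3 The Probability of a Trace

**Proposition 2.** *For every trace, the probability that the outcome is good, agrees with the trace and makes no color class big is at most $2^{-n+3n_0}$.*

**Proof:** We divide these outcomes into two cases.

*Case 1: $z=0$, or some zone beyond $z$ is not calm.* If $z=0$, the credit is at least $n-2n_0$ by (3). If some zone $j>z$ is not calm, then

$$\frac{e_j}{4}\ge\frac{\rho\lambda n_z}{4}=2.5n_z\ge\sum_{i\le z}n_i+6\rho n_z,$$

so the credit is at least $n$. By Lemma 5, Case 1 has probability at most $2^{-n+2n_0}$.

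*Case 2: $z\ge1$ and all zones beyond $z$ are calm.* Let $c$ be the color whose class owns zone $z-1$. This class is not big, so its complement owns a zone $j'\ge z$.

We claim that all but at most $6\rho n_z$ solid nodes of color $c$ in zone $z$ have their labels in one interval

$$I\in\big\{\{-2\},\ \{-1,+1\},\ \{+2\}\big\}.$$

If $j'=z$, this is the definition of ownership. If $j'>z$, let $a^-,a^+$ be the common colors of the calm zones. Fewer than $6\rho n_{j'}$ solid nodes of zone $j'$ have color $c$ and label $\pm1$. By (C1), $c$ is therefore neither $a^-$ nor $a^+$. Applying (C2) to zone $z+1$ proves the claim with $I=\{-1,+1\}$.

Define an advice for the nodes of color $c$ in zone $z$. It assigns the exact label to each of them that lies in an active block and has a label outside $I$, and assigns $I$ to the others. By the claim and (G3), there are at most $7\rho n_z$ nodes of the first kind. For a given $z$, the number of possible advices is thus at most

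$$9\sum_{i\le7\rho n_z}\binom{n_z}{i}4^i\le9\Big(\frac{4e}{7\rho}\Big)^{7\rho n_z}\le2^{0.08n_z}.$$

Under this advice, all nodes of color $c$ in active blocks of zone $z$ are tight. By symmetry, suppose that the class of $c$ owns zone $z-1$ through the triple $\{-2,-1,+1\}$. Then $(-2,c)$ and $(-1,c)$ are frequent there. By (2), in an undamaged block of zone $z$, every node of another color has its cell inside $\{-2\}$, $\{-1\}$ or $\{+1,+2\}$.

A solid undamaged block of zone $z$ is therefore not lost, and all its negative nodes are tight. Its credit is at least $1.2t$. By (G3) and Lemma 6, there are at least $0.99b_z$ such blocks.

The advice does not change the credits beyond zone $z$. By (3), the total credit is at least

$$\sum_{j>z}n_j-6\rho n_z+1.188n_z\ge n+0.18n_z.$$

Lemma 5 and a union bound show that Case 2 has probability at most $2^{-n}\sum_{z\ge1}2^{-0.1n_z}\le2^{-n}$. Adding the two cases proves the proposition. ■

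### 5.4 The Lower Bound

**Theorem 1.** *There are absolute constants $C_1$ and $m_0$ with the following property. For $m\ge m_0$, each super-structure of Method 1 has a probability distribution $\mu$ on its allowed DAGs such that every legal circuit with $L$ gates produces a set of DAGs of $\mu$-probability at most*

$$L\,\big(2-C_12^{-m}/m\big)^{-n}.$$

**Proof:** Let $\mu$ be the distribution of the DAG of Method 2, conditioned on a good outcome. To each good outcome whose DAG is produced, assign a gate given by Lemma 4. By Lemma 2, the outcomes assigned to one gate all agree with the same trace, and none of them makes a color class of that trace big.

Propositions 1 and 2 bound the required probability by

$$L\cdot2^{-n+3n_0}\cdot2^{n_0}=L\,2^{-(n-4n_0)}.$$

Finally, $2^{n-4n_0}\ge(2-6n_0/n)^n$, and (1) applies. ■

Let $L_m(n)$ be the least number such that every super-structure with $n$ nodes and maximal degree at most $m$ is solved by a circuit with at most that many gates.

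**Theorem 2.** *There is an absolute constant $C$ such that, for every $m\ge m_0$ and all sufficiently large $n$,*

$$\Big(2-C\,\frac{2^{-m}}m\Big)^n\le L_m(n)\le O(n^2)\Big(2-\frac{2^{-m}}{m+1}\Big)^n.$$

*The upper bound is achieved by COS.*

**Proof:** The upper bound follows from Section 3.2 and the bound of Björklund et al. (2012) quoted in Section 1.

For the sizes given by Method 1, the lower bound follows from Lemma 1 and Theorem 1. As $b_0$ varies, these sizes form an arithmetic progression. Other sizes are reached by adding a bounded number of isolated nodes, whose scores may be fixed to zero. The resulting constant factor is absorbed by taking $C>C_1$. ■

**Corollary 1.** *On the super-structures of Theorem 1, put $B=(2-C_12^{-m}/m)^n$.*

*(a) Let $\pi$ be a prior that is positive on all allowed DAGs. Computing the polynomial $\sum_G\pi(G)\prod_vx(v,\mathbf{Pa}_G(v))$ with additions, multiplications and positive constants requires at least $B$ operations.*

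*(b) Suppose that a legal circuit is drawn at random, independently of the scores, and returns the optimum with probability at least $q$ on every input. Then its expected number of gates is at least $qB$.*

**Proof:** For (a), replace additions by maxima and multiplications by sums. Since no cancellation occurs, the resulting circuit is legal and produces every allowed DAG. Theorem 1 applies.

For (b), give value 1 to the local scores of an allowed DAG $G$ and value 0 to all others. Then $G$ is the unique optimal network, and a circuit can return it only by producing it. Average over $G\sim\mu$ and apply Theorem 1. ■

## 6. Discussion and Conclusion

Restricting the table to connected subsets already extracts, up to a constant factor, all the worst-case gain in the base that a degree bound offers to pure dynamic programming. In particular, no choice of states, separators or evaluation order can guarantee a base of $2-1/\mathrm{poly}(m)$, or even of $2-2^{-m}$, for large $m$.

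The result has three limits. First, the constants $C$ and $m_0$ given by the proof are enormous, so it says nothing numerical about the small degrees met in practice. Second, the hard DAGs use parent sets of size up to $m$, and the circuit must handle arbitrary local scores, as COS does. A fixed bound on the number of parents, or the score equivalence of BIC, might permit a better recurrence. Third, the model excludes subtraction and pruning that depends on the scores. A substantially better worst-case guarantee for arbitrary scores must use some such feature from outside the model.

It remains open whether the optimal gain is asymptotic to a constant multiple of $2^{-m}/m$, and what that constant would be.

## Appendix A.

**Proof of Proposition 1.** By Hoeffding's inequality, a block is poor with probability at most

$$2e^{-2t/100}+4e^{-2t/225}\le2^{-t/100}.$$

These events are independent for different blocks.

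Call a block *weak* if at least $k/2$ of its lower neighbors are poor. Every starved block is weak. Let $\mathcal Y$ be a set of at most $D$ blocks. If all of them are weak, Lemma 3(b), applied in each zone, shows that at least $|\mathcal Y|/(36\delta)$ of their at most $k|\mathcal Y|$ lower neighbors are poor. Hence

$$\Pr(\text{all blocks of }\mathcal Y\text{ are weak})\le2^{k|\mathcal Y|-t|\mathcal Y|/(3600\delta)}\le2^{-tD|\mathcal Y|/K}.\tag{4}$$

The last inequality holds for large $t$, because $1/(3600\delta)=k/(32400\lambda)$ while $D/K\le k/(10^5\lambda)$.

For each block $U$, let $\mathcal B_U$ be the union of the following two events.

- *The block $U$ has at least $K$ weak neighbors.* By (4), this has probability at most $2^D2^{-tD}$.

- *The block $U$ lies outside $\mathcal Z_0$, and some sign is absent from its non-weak neighbors.* Sum over the possible sets $\mathcal Y$ of weak neighbors. By step 3 of Method 1, no triangle contains a link between different zones. So no lower neighbor of a block of $\mathcal Y$ is a neighbor of $U$, and the event in (4) is independent of the draws in the neighbors of $U$. Since $D\ge K$, the probability is at most
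$$\sum_{\mathcal Y}2^{-t|\mathcal Y|}\cdot2\cdot2^{-t(D-|\mathcal Y|)}=2^{D+1}2^{-tD}.$$

As $tD>m-D$, we obtain $\Pr(\mathcal B_U)\le p$. This event depends only on blocks within distance two of $U$. It is therefore mutually independent of all but at most $\Delta=(D+1)^4$ of the other events.

The Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1) states that $b$ such events are all avoided with probability at least $(1-y)^b$, provided that $0\le y<1$ and $p\le y(1-y)^\Delta$. For large $m$ we may take $y=2p$. The number of blocks is $b\le2\lambda^Jb_0$, so the choice of $J$ gives

$$\Pr(\text{no }\mathcal B_U\text{ occurs})\ge(1-2p)^b\ge2^{-4pb}\ge2^{-\eta n_0/500}.$$

On this event, (G1) and (G2) hold.

If every zone $j$ has at most $\eta b_j/3$ poor blocks, then counting links shows that every zone $j$ has at most $2\eta b_j/3$ weak blocks. This implies (G3). The probability that some zone has more poor blocks is at most

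$$\sum_j2^{b_j}2^{-\eta n_j/300}\le2\cdot2^{-\eta n_0/400}.$$

Therefore, for large $b_0$, an outcome is good with probability at least

$$2^{-\eta n_0/500}-2\cdot2^{-\eta n_0/400}\ge2^{-n_0}.\qquad■$$
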